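# Label Noise SGD Recovers Low-Rank Matrices at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** After fitting the data, SGD with label noise follows the gradient flow of the Hessian trace on the manifold of zero loss. Existing proofs that this flow recovers a low-rank ground truth concern two-layer models. We prove recovery for deep matrix factorization of every depth $L\ge3$. From $O(rd)$ Gaussian measurements, label noise SGD on a sufficiently wide, randomly initialized network recovers a $d\times d$ matrix of rank $r$ to any accuracy. Noiseless training from the same initialization needs $\Omega(d^2)$ measurements. We also show that depth creates spurious attractors at every width, even with $d^2-1$ measurements of a rank-one matrix. The main technical result is that the total length of the sharpness flow is bounded independently of the width. A wide network therefore keeps unused paths through its hidden layers, and these destabilize every stationary point that fails to recover the target.

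## 1 Introduction

An overparameterized network can fit its training set in many ways, and the optimizer chooses among them. For SGD with label noise, this choice has a precise description. As the step size vanishes, the iterates reach zero loss and then follow the Riemannian gradient flow of the *sharpness*, the trace of the Hessian of the loss [Blanc et al., 2020; Damian et al., 2021; Li et al., 2022]. A learning guarantee requires knowing where this nonconvex flow ends.

Matrix sensing is a standard test case. With two factors, the flattest interpolant recovers a low-rank target [Ding et al., 2022], and the flow reaches it from every full-rank factorization [arXiv:2612.13581]. With more factors, Gatmiry et al. [2023] showed that the flattest interpolant approximately minimizes the nuclear norm, but they did not study the trajectory. This leaves a basic question:

> *(1) Does label noise SGD recover a low-rank matrix when the factorization is deep?*

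| Result | Assumptions | Description |
|---|---|---|
| Theorem 3.3 | RIP, a reserve in the middle layers | Second-order stationary points recover the target |
| Theorem 3.4 | Rank one, $d^2-1$ Gaussian measurements | Spurious attractors exist at every width |
| Theorem 3.6 | RIP, general position | The length of the flow is bounded uniformly in the width |
| Theorem 1.1 | Gaussian measurements and initialization | Label noise SGD recovers the target |

*Table 1: The results and what each assumes.*

At depth two, any initialization with a density suffices. One might expect the same at greater depth, since the flattest interpolants behave similarly. So we also ask:

> *(2) Does the sharpness flow of a deep factorization succeed from almost every starting point?*

We answer the first question positively and the second negatively.

The model is $M(W)=W_L\cdots W_1\in\mathbb R^{d\times d}$, with hidden layers of width $m$. The labels are $y_i=\langle A_i,M^*\rangle$ for $i\in[n]$. At step $k$, label noise SGD draws $i\in[n]$ and $\xi\in\{\pm\delta\}$ uniformly and sets
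$$W[k+1]=W[k]-\eta\,\nabla\tfrac12\big(\langle A_i,M(W[k])\rangle-y_i+\xi\big)^2 .$$
The initial weights are independent. They are $\mathcal N(0,\alpha^2/m)$ in $W_1$ and $W_L$, and $\mathcal N(0,\beta^2/m)$ in the *middle layers* $W_2,\dots,W_{L-1}$.

By homogeneity we normalize $\|M^*\|_*=d$. Thus $\beta$ is measured in units of $(\|M^*\|_*/d)^{1/L}$. Let $\tau=\sum_{j>r}\sigma_j(M^*)$, which is zero when $M^*$ has rank at most $r$.

**Theorem 1.1 (Recovery at every depth).** *For every $L\ge3$ and $\beta>0$ there is $C=C(L,\beta)$ with the following property. Let $r\ge1$ and $Crd\le n\le d^2$, and let the $A_i$ have independent standard Gaussian entries. With probability $1-O(e^{-\Omega(n)})$ over the measurements, there is $\alpha_0$ such that for each $\alpha\ge\alpha_0$ the following holds, with probability over $W[0]$ tending to one as $m\to\infty$.*

*For every $\epsilon>0$ there is $T>0$ such that, for every $\delta>0$,*
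$$\lim_{\eta\to0}\ \mathbb P\Big(\big\|M\big(W[\lfloor T/(\eta\delta)^2\rfloor]\big)-M^*\big\|_*\le C\tau+\epsilon\Big)=1 .$$
*If $M^*$ is invertible, every sufficiently large $T$ works.*

The algorithm uses no weight decay, projection or rank constraint. The main consequences are as follows.

- **Optimal sample size.** The order $rd$ is the number of degrees of freedom, and there is no dependence on the condition number of $M^*$. Without noise, gradient flow from the same initialization ends within $O(1/\alpha)$ of the minimum Frobenius norm interpolant (Lemma D.1). That interpolant has expected squared relative error $1-n/d^2$.
- **A separation from depth two.** For $L\ge3$, an open set of initializations can lead to a wrong matrix (Theorem 3.4). So "with probability tending to one" cannot be replaced by "almost surely" at any finite width.

The difficulty specific to depth is that the sharpness does not see the part of a middle layer that carries no signal. Yet this part decides whether a stationary point is stable. We must therefore control it over the entire trajectory. We first bound the length of the flow by a constant times the largest operator norm of a layer, with a constant independent of $m$. We then show that this length is too short for the operator norms to grow large. Most singular values of a wide middle layer consequently stay near their initial values.

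## 2 Related Work

**Dynamics of sharpness minimization.** We use the limit theorem of Li et al. [2022], which builds on Katzenberger [1991]. Sparse recovery by label noise is known for two-layer diagonal networks [HaoChen et al., 2021; Li et al., 2022; Pillaud-Vivien et al., 2022]. Gatmiry et al. [2024] prove global convergence for a class of two-layer nonlinear networks. They analyze the Hessian on the manifold through the Lagrange multipliers that stationarity determines, as we do in Section 4.2. The closest dynamical result is the two-factor theorem of [arXiv:2612.13581].

**Flat minima of factorizations.** Ding et al. [2022] identify the flattest two-factor interpolants with minimizers of a weighted nuclear norm. For deep factorizations, Gatmiry et al. [2023] bound the squared Frobenius error of the flattest interpolant by $O(\frac dn\|M^*\|_*^2\log^3n)$. Our guarantee applies to the iterates of the algorithm, and the error can be made arbitrarily small for low-rank targets at a fixed sample size.

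**Tools.** Escaping a stationary point through an unused rank-one direction is a classical idea [Burer and Monteiro, 2005; Haeffele and Vidal, 2017]. The imbalance matrices of Section 4 are the conserved quantities of ordinary gradient flow [Arora et al., 2018]. Bounding trajectories by a curve of nearly smallest gradients is the talweg argument of Kurdyka [1998] and D'Acunto and Kurdyka [2021]. The null space estimates follow Recht et al. [2010] and Oymak et al. [2011]. The initial phase is lazy training in the sense of Chizat et al. [2019].

## 3 Main Results

**Problem Setup.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. We write $|\cdot|$ for the Euclidean norm of vectors and of parameters. Let
$$\mathcal A(M)=n^{-1/2}(\langle A_i,M\rangle)_{i=1}^n,\qquad f_i(W)=\langle A_i,M(W)\rangle,\qquad \mathcal L(W)=\tfrac12|\mathcal A(M(W)-M^*)|^2 .$$
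Throughout, $L\ge3$, the $A_i$ are linearly independent, and $\mathcal A(M^*)\ne0$.

Let $\Gamma$ be the set of zero-loss points at which $\nabla f_1,\dots,\nabla f_n$ are linearly independent. It is an analytic submanifold. On $\Gamma$ the sharpness $\operatorname{tr}\nabla^2\mathcal L$ equals
$$F(W)=\frac1n\sum_{i=1}^n|\nabla f_i(W)|^2 .$$
The *sharpness flow* is
$$\dot W=-\tfrac12\operatorname{grad}F(W),\tag{1}$$
where $\operatorname{grad}$ is the Riemannian gradient on $\Gamma$. Its maximal interval of existence is $[0,t_{\max})$. A point of $\Gamma$ is *second-order stationary* if $\operatorname{grad}F=0$ there and the Riemannian Hessian of $F$ is positive semidefinite.

### 3.1 Characterization of Stationary Points

We begin with the usual condition on the measurements.

**Assumption 3.1 (RIP of order $k$).** Every matrix $M$ of rank at most $k$ satisfies $\frac12\|M\|_F^2\le|\mathcal A(M)|^2\le\frac32\|M\|_F^2$.

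For Gaussian measurements this holds with probability $1-O(e^{-\Omega(n)})$ once $n\ge C_0kd$, where $C_0$ is universal [Candès and Plan, 2011, Theorem 2.3]. We also need a condition on the network.

**Definition 3.2 (Reserve).** $W$ has a *$K$-reserve* if $m\ge4Ld$ and each middle layer has at most $m/(4L)$ singular values outside $[1/K,K]$.

**Theorem 3.3 (Second-order stationary points).** *For every $K\ge1$ there is $C=C(L,K)$ such that, under Assumption 3.1 with $k\ge Cr$, every second-order stationary point $W\in\Gamma$ with a $K$-reserve satisfies $\|M(W)-M^*\|_*\le C\tau$.*

The reserve cannot be dropped, even when only one measurement is missing.

**Theorem 3.4 (Spurious attractors).** *Let $m\ge d\ge2$, let $M^*$ have rank one, and take $n=d^2-1$ Gaussian measurements. Almost surely, $F$ has a local minimizer $W^\circ$ on $\Gamma$ with $M(W^\circ)\neq M^*$. Moreover:*

1. *The relative error $\|M(W^\circ)-M^*\|_F/\|M^*\|_F$ is of order $\sqrt d$ in probability.*
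2. *For every $\epsilon>0$ there is a nonempty open set of initializations such that, for all $T,\delta>0$, the iterate $W[\lfloor T/(\eta\delta)^2\rfloor]$ is within $\epsilon$ of $W^\circ$ with probability tending to one as $\eta\to0$.*

### 3.2 Convergence of the Flow

The next assumption locates the singular points of the zero-loss set. It holds for Lebesgue-almost every choice of measurements (Lemma E.1).

**Assumption 3.5 (General position).** For every width, each zero-loss point with $M(W)\ne M^*$ belongs to $\Gamma$.

**Theorem 3.6 (Length independent of the width).** *Suppose Assumption 3.1 holds with $k\ge1$, together with Assumption 3.5. For every $\rho_0$ there is $\ell<\infty$, depending only on $\rho_0$, $L$ and the data, with the following property. If $m\ge4d$, $W(0)\in\Gamma$ and $\max_l\|W_l(0)\|\le\rho_0$, then*
$$\int_0^{t_{\max}}|\dot W|\,dt\le\ell .$$
*In particular $W(t)$ has a limit $W_\infty$ as $t\to t_{\max}$, and one of the following holds:*

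- ***(C.1)*** *$t_{\max}=\infty$, $W_\infty\in\Gamma$ and $\operatorname{grad}F(W_\infty)=0$.*
- ***(C.2)*** *$M(W_\infty)=M^*$, and $M^*$ is not invertible.*

## 4 Proof Sketches

We fix notation, prove Theorem 3.3, and outline the proof of Theorem 3.6. The remaining proofs are in the appendices.

### 4.1 Additional Notation

Let $X_l=W_l\cdots W_1$ and $Y_l=(W_L\cdots W_{l+1})^\top$, with $X_0=Y_L=I_d$. Then $M(W)=Y_l^\top X_l$ and
$$\nabla_{W_l}\langle\Lambda,M(W)\rangle=Y_l\Lambda X_{l-1}^\top.\tag2$$
With $S_l=X_l^\top X_l$ and $T_l=Y_l^\top Y_l$, this gives
$$F=\sum_{l=1}^LB(T_l,S_{l-1}),\qquad B(T,S)=\frac1n\sum_i\operatorname{tr}(TA_iSA_i^\top).\tag3$$
For $1\le l\le L-1$, the partial derivatives of (3) in $S_l$ and $T_l$ are
$$P_l=\frac1n\sum_iA_i^\top T_{l+1}A_i,\qquad Q_l=\frac1n\sum_iA_iS_{l-1}A_i^\top .$$
Since $B(uu^\top,vv^\top)=|\mathcal A(uv^\top)|^2$, Assumption 3.1 implies
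$$\tfrac12\operatorname{tr}T\operatorname{tr}S\le B(T,S)\le\tfrac32\operatorname{tr}T\operatorname{tr}S\qquad(S,T\succeq0).\tag4$$
So the eigenvalues of $P_l/\operatorname{tr}T_{l+1}$ and $Q_l/\operatorname{tr}S_{l-1}$ lie in $[\frac12,\frac32]$.

By the chain rule,
$$\tfrac12\nabla_{W_l}F=G_lX_{l-1}^\top+Y_lH_{l-1}^\top,\tag5$$
where $G_L=0$, $H_0=0$, and for $1\le l\le L-1$,
$$G_l=X_lP_l+W_{l+1}^\top G_{l+1},\qquad H_l=Y_lQ_l+W_lH_{l-1}.$$
Finally, define the imbalance matrices $D_l$ and the matrices $Z_l$ by
$$D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top,\qquad Z_l=X_lP_lX_l^\top-Y_lQ_lY_l^\top\qquad(1\le l\le L-1).$$

**Lemma 4.1 (Evolution of the imbalance).** *Along (1), $W_{l+1}^\top\dot W_{l+1}-\dot W_lW_l^\top=Z_l$. Hence $\dot D_l=2Z_l$, and $Z_l=0$ at stationary points.*

*Proof.* For $E\in\mathbb R^{m\times m}$, move $(W_l,W_{l+1})$ in the direction $(EW_l,-W_{l+1}E)$. To first order this preserves $M(W)$, so the direction is tangent to $\Gamma$. It changes $X_l$ by $EX_l$ and $Y_l$ by $-E^\top Y_l$, and no other $X_j$ or $Y_j$. The derivative of $F$ is therefore $2\langle E,Z_l\rangle$. Pairing the direction with (1) gives $\langle E,\dot W_lW_l^\top-W_{l+1}^\top\dot W_{l+1}\rangle=-\langle E,Z_l\rangle$. ∎

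### 4.2 Proof of Theorem 3.3

We show that the Lagrange multiplier agrees with a subgradient of a sum of weighted nuclear norms, except on the null spaces of $M(W)$. An unused path through the network bounds the multiplier on those null spaces. We then apply two standard estimates, proved in Appendix E.

**Lemma 4.2 (Null space estimates).**

1. *Under Assumption 3.1, every $\Delta\in\ker\mathcal A$ satisfies $\|\Delta\|_F\le2\|\Delta\|_*/\sqrt k$.*
2. *For all matrices $N$ and $\Delta$,*
$$\|N+\Delta\|_*-\|N\|_*\ge\|\Delta\|_*-2\sqrt r\|\Delta\|_F-2\sum_{j>r}\sigma_j(N).$$

*Proof of Theorem 3.3.* The symbols $\lesssim$ and $\asymp$ hide constants depending only on $L$ and $K$. Write $M=M(W)$ and $\Delta=M-M^*\in\ker\mathcal A$. Since $M\neq0$, all $P_l$ and $Q_l$ are positive definite. Stationarity gives $\Lambda\in\operatorname{span}\{A_i\}$ with $\nabla F=2\nabla\langle\Lambda,M(W)\rangle$. In particular $\langle\Lambda,\Delta\rangle=0$.

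*Step 1: the multiplier.* By (2) and (5), $Y_1\Lambda=G_1$ and $\Lambda X_{L-1}^\top=H_{L-1}^\top$. Multiply the first equation on the left by $X_1^\top$ and the second on the right by $Y_{L-1}$. The recursions for $G_l$ and $H_l$ give
$$M^\top\Lambda=\sum_{l=1}^{L-1}S_lP_l,\qquad\Lambda M^\top=\sum_{l=1}^{L-1}Q_lT_l.\tag6$$

Fix $l$. Because $Z_l=0$, there are thin singular value decompositions $X_lP_l^{1/2}=O\Sigma V^\top$ and $Y_lQ_l^{1/2}=O\Sigma U^\top$ with the same $O$ and $\Sigma$. Hence
$$Q_l^{1/2}MP_l^{1/2}=U\Sigma^2V^\top.\tag7$$
Put $\Xi_l=Q_l^{1/2}UV^\top P_l^{1/2}$. Then $M^\top\Xi_l=S_lP_l$ and $\Xi_lM^\top=Q_lT_l$.

Holding the $P_l$ and $Q_l$ fixed, define the norm
$$\Omega(N)=\sum_{l=1}^{L-1}\|Q_l^{1/2}NP_l^{1/2}\|_* .$$
By (7), $\Xi=\sum_l\Xi_l$ is a subgradient of $\Omega$ at $M$. By (6),
$$M^\top(\Lambda-\Xi)=0,\qquad(\Lambda-\Xi)M^\top=0.\tag8$$

*Step 2: the scales of the layers.* Both $B(T_{l+1},S_l)$ and $B(T_l,S_{l-1})$ equal $\operatorname{tr}\Sigma^2$. So each term of (3) equals $F/L$, and so does the nuclear norm of (7). By (4),
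$$\operatorname{tr}T_l\operatorname{tr}S_{l-1}\asymp F,\qquad\operatorname{tr}T_{l+1}\operatorname{tr}S_{l-1}\asymp F^2/\|M\|_*^2 .$$
Let $s=\|M\|_*/\sqrt F$. Dividing these relations gives $\operatorname{tr}S_l/\operatorname{tr}S_{l-1}\asymp s^2\asymp\operatorname{tr}T_l/\operatorname{tr}T_{l+1}$. Since $\operatorname{tr}S_0=\operatorname{tr}T_L=d$, we obtain
$$P_l\asymp ds^{2(L-1-l)}I,\quad Q_l\asymp ds^{2(l-1)}I,\quad F\asymp d^2s^{2L-2},\quad\|M\|_*\asymp ds^L.\tag9$$

*Step 3: an unused path.* Given $p_1\in\mathbb R^m$, define
$$p_l=W_lp_{l-1},\qquad q_{L-1}=p_{L-1},\qquad q_{l-1}=W_l^\top q_l\qquad(2\le l\le L-1).$$
Impose two sets of homogeneous linear conditions on $p_1$.

- For each middle layer $l$, the vectors $p_{l-1}$ and $q_l$ lie in the spans of the right and left singular vectors of $W_l$, respectively, with singular values in $[1/K,K]$.
- $X_l^\top p_l=Y_l^\top q_l=0$ for $1\le l\le L-1$, and $Y_1^\top p_1=X_{L-1}^\top q_{L-1}=0$.

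There are at most $2(L-2)\frac m{4L}+2Ld<m$ conditions. So a unit solution $p_1$ exists, and it has $|p_l|\asymp|q_l|\asymp1$ for every $l$.

Choose unit vectors $u,v$ with $u^\top\Lambda v=\|\Lambda\|$. Add $tp_1v^\top$ to $W_1$ and $tuq_{L-1}^\top$ to $W_L$. By the orthogonality conditions, the exact changes are
$$S_l\mapsto S_l+t^2|p_l|^2vv^\top,\qquad T_l\mapsto T_l+t^2|q_l|^2uu^\top,\qquad M\mapsto M+t^2|p_{L-1}|^2uv^\top .$$
Thus the direction is tangent to $\Gamma$. On tangent vectors, the Riemannian Hessian of $F$ is the Euclidean Hessian of $F-2\langle\Lambda,M(\cdot)\rangle$. Second-order stationarity therefore gives
$$2|p_{L-1}|^2\|\Lambda\|\le\sum_{l=1}^{L-1}\big(|p_l|^2v^\top P_lv+|q_l|^2u^\top Q_lu\big).$$
By (9), $\|\Lambda\|\lesssim d\max(1,s)^{2L-4}$. On the other hand, taking the trace in (6) gives
$$d^2s^{2L-2}\asymp\tfrac{L-1}LF=\langle\Lambda,M\rangle=\langle\Lambda,M^*\rangle\le d\|\Lambda\| .$$
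Together these bounds show that $s\lesssim1$ and $\|\Lambda\|\lesssim d$.

*Step 4: recovery.* If $\tau\ge d/8$, then $\|\Delta\|_*\le\|M\|_*+d\lesssim\tau$ and we are done. Otherwise, Lemma 4.2 with $k\ge16r$ gives $\|M\|_*\ge d-2\tau\ge3d/4$. Hence $s\asymp1$, so $P_l\asymp Q_l\asymp dI$ and $\|\Lambda-\Xi\|\lesssim d$.

Let $\Pi$ and $\Pi'$ be the projections onto $\ker M^\top$ and $\ker M$. Then $\Pi M^*\Pi'=-\Pi\Delta\Pi'$. The largest $r$ singular values of this matrix sum to at most $\sqrt r\|\Delta\|_F$, and the others sum to at most $\tau$. By convexity and (8),
$$\Omega(M)-\Omega(M^*)\le\langle\Xi-\Lambda,\Delta\rangle=\langle\Lambda-\Xi,\Pi M^*\Pi'\rangle\lesssim d\big(\sqrt r\|\Delta\|_F+\tau\big).$$
The map $N\mapsto Q_l^{1/2}NP_l^{1/2}$ multiplies each singular value by a factor $\asymp d$. Applying Lemma 4.2(2) to each term of $\Omega$, and then Lemma 4.2(1), we get
$$\|\Delta\|_*\lesssim\sqrt r\|\Delta\|_F+\tau\le2\sqrt{r/k}\,\|\Delta\|_*+\tau .$$
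For $k\ge C(L,K)r$, the first term on the right is absorbed into the left side. ∎

### 4.3 Proof Sketch of Theorem 3.6

The sublevel sets of $F$ are unbounded and their dimension grows with $m$. A direct use of the Łojasiewicz inequality therefore gives neither boundedness nor a uniform length. We address the dimension first.

**Lemma 4.3 (Length is linear in the operator norm).** *There is $C_1$, independent of $m\ge4d$ and of $\rho$, such that any segment of (1) on which $\max_l\|W_l\|\le\rho$ has length at most $C_1\rho$.*

The reason is that (2) and (5) involve only $4d$ directions in each hidden layer. Those directions move with time. Nevertheless, at each instant some network of width $4d$ has the same values of $F$ and $|\operatorname{grad}F|$, and these two numbers determine the length.

It remains to bound $\rho$. The size of $D_l$ can be of order $\rho^2$, so the obvious bound on $\langle D_l,Z_l\rangle$ loses a factor $\rho^2$. This loss is avoidable, because large singular values contribute with a favorable sign.

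**Lemma 4.4 (Large singular values do not increase the imbalance).** *In the setting of Theorem 3.6 there is $C_2$, independent of $m$ and $t$, such that*
$$\sum_l\langle D_l,Z_l\rangle\le C_2\sum_l\|Z_l\|_* .$$

The two lemmas give $\|D_l\|=O(\rho)$. Since $\rho^2\le O(1)+\sum_l\|D_l\|$, it follows that $\rho=O(1)$. Appendix B gives the details.

## 5 Conclusion

Label noise SGD recovers low-rank matrices from $O(rd)$ measurements at every depth, although depth introduces spurious attractors. Width protects the trajectory, because a flow of bounded length cannot use up the spare paths of a wide random network.

Our result is qualitative in the width, the step size and the time $T$, and polynomial bounds remain open. The constant in the sample size depends on $L$ and $\beta$. For a non-invertible target, we have not excluded that the flow reaches $M^*$ at a singular point in finite time. In that case our analysis stops there, which is why Theorem 1.1 asserts recovery for all large $T$ only when $M^*$ is invertible.

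## A Proof of Theorem 1.1

Let $\mathcal U$ be the set of points from which the gradient flow of $\mathcal L$ converges to a point of $\Gamma$, and let $\Phi:\mathcal U\to\Gamma$ be the limit map. The loss is smooth, every point of $\Gamma$ minimizes it, and $\nabla^2\mathcal L$ has rank $n=\operatorname{codim}\Gamma$ on $\Gamma$. The covariance of the gradient noise on $\Gamma$ is $\delta^2\nabla^2\mathcal L$. These are the hypotheses of the following known results.

**Fact A.1** [Falconer, 1983; Katzenberger, 1991; Li et al., 2022].

1. *$\mathcal U$ is open and $\Phi$ is $C^2$. At points of $\Gamma$, the differential of $\Phi$ is the projection onto the tangent space.*
2. *Let $W[0]\in\mathcal U$, and suppose the solution of (1) from $\Phi(W[0])$ exists on $[0,t]$ with $t>0$. Then $W[\lfloor2t/(\eta\delta)^2\rfloor]\to W(t)$ in probability as $\eta\to0$.*

Part 2 is Theorem 4.6 and Corollary 5.2 of Li et al., in the version stopped on leaving a compact set (their Appendix B). We also use the standard saddle avoidance argument [Lee et al., 2019].

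**Lemma A.2 (Strict saddles are avoided).** *For almost every $W[0]\in\mathcal U$, if the flow from $\Phi(W[0])$ satisfies (C.1), then its limit is second-order stationary.*

*Proof.* Consider a stationary point whose Hessian has a negative eigenvalue. By the center-stable manifold theorem, it has a neighborhood such that all forward orbits staying in it lie on a submanifold of positive codimension in $\Gamma$. Countably many such neighborhoods cover all these points. The flow maps at integer times are local diffeomorphisms. Hence the orbits converging to such points form a null subset of $\Gamma$.

By Fact A.1, $\Phi$ is a submersion near $\Gamma$. It is invariant under the gradient flow of $\mathcal L$, so it is a submersion on all of $\mathcal U$. Preimages of null sets under $\Phi$ are therefore null. ∎

Now set $K=\max(16L/\beta,4\beta)$. Choose $C(L,\beta)$ large enough that Assumption 3.1 holds, with the stated probability, at the order that Theorem 3.3 requires. Assumption 3.5 and the standing conditions of Section 3 hold almost surely. Fix such measurements and fix $\alpha\ge\alpha_0$, with $\alpha_0$ from Lemma D.1.

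With probability tending to one as $m\to\infty$, the conclusions of Lemmas A.2 and D.1 hold. By the quarter-circle law, whose density is at most $2/\pi$, we may also assume that each initial middle layer has at most $m/(8L)$ singular values below $\beta/(8L)$.

Apply Theorem 3.6 to $\Phi(W[0])$ with $\rho_0=2\alpha+3\beta+1$. Then $|W_\infty-W[0]|\le\ell+1$, where $\ell$ does not depend on $m$. Mirsky's inequality states that $\sum_j(\sigma_j(N)-\sigma_j(N'))^2\le\|N-N'\|_F^2$. So at most $(16L(\ell+1)/\beta)^2$ singular values of each middle layer move by more than $\beta/(16L)$. For large $m$ this number is below $m/(8L)$, and $W_\infty$ has a $K$-reserve.

In case (C.1), Lemma A.2 and Theorem 3.3 give $\|M(W_\infty)-M^*\|_*\le C\tau$. In case (C.2), $M(W_\infty)=M^*$. In both cases, every $t<t_{\max}$ sufficiently close to $t_{\max}$ satisfies
$$\|M(W(t))-M^*\|_*\le C\tau+\epsilon/2 .$$
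Fact A.1 with $T=2t$ proves the claim. If $M^*$ is invertible, then (C.1) holds and $t_{\max}=\infty$, so all large $T$ work. ∎

## B Full Proof of Theorem 3.6

In this section constants may depend on $\rho_0$, $L$ and the data, but not on $m$ or $t$.

### B.1 Bounds on the partial products

**Lemma B.1 (Bounded traces).** *Suppose $B(T,S)\ge c\operatorname{tr}T\operatorname{tr}S$ for all $S,T\succeq0$, with $c>0$. Let $S_l,T_l\succeq0$ satisfy $S_0=T_L=I_d$,*
$$\sum_{l=1}^LB(T_l,S_{l-1})\le F_0,\qquad\operatorname{tr}S_l\operatorname{tr}T_l\ge\nu^2>0\quad(1\le l\le L-1).$$
*Then all these traces lie between two positive constants depending only on $c,F_0,\nu,d,L$.*

*Proof.* We have $\operatorname{tr}T_l\le F_0/(c\operatorname{tr}S_{l-1})$ and $\operatorname{tr}S_l\ge\nu^2/\operatorname{tr}T_l$. Induction from $\operatorname{tr}S_0=d$ bounds each $\operatorname{tr}T_l$ above and each $\operatorname{tr}S_l$ below. The symmetric induction from $\operatorname{tr}T_L=d$ gives the other bounds. ∎

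Along the flow, $F\le F(W(0))\le\frac32Ld^2\rho_0^{2L-2}$. Also $\|X_l\|_F\|Y_l\|_F\ge\|M(W)\|_*\ge\nu$, where $\nu>0$ is the smallest nuclear norm of an interpolant. Lemma B.1 and (4) therefore give a constant $\kappa$ with
$$\kappa^{-1}I\preceq P_l,Q_l\preceq\kappa I,\qquad\|W_1\|,\|W_L\|\le\kappa.\tag{10}$$

### B.2 Proof of Lemma 4.3

*Compression.* Fix $W\in\Gamma$. For each hidden layer, choose $O_l\in\mathbb R^{m\times4d}$ with orthonormal columns whose range contains the columns of $X_l,Y_l,G_l,H_l$. Put $O_0=O_L=I_d$ and $\widetilde W_l=O_l^\top W_lO_{l-1}$. This network has width $4d$, and its layers have no larger operator norms.

By induction, $\widetilde X_l=O_l^\top X_l$ and $\widetilde Y_l=O_l^\top Y_l$. So $M$, $F$, $P_l$ and $Q_l$ are unchanged. The recursions then give $\widetilde G_l=O_l^\top G_l$ and $\widetilde H_l=O_l^\top H_l$. By (2) and (5), each $h\in\{F,f_1,\dots,f_n\}$ satisfies
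$$\nabla_{W_l}h(W)=O_l\,\nabla_{\widetilde W_l}h(\widetilde W)\,O_{l-1}^\top .$$
The Gram matrix of these gradients is thus preserved. Hence $\widetilde W$ lies on the manifold $\widetilde\Gamma$ for width $4d$, and $|\operatorname{grad}F(\widetilde W)|=|\operatorname{grad}F(W)|$.

*Reduction to an integral.* Let $\widetilde\Gamma_\rho$ be the part of $\widetilde\Gamma$ where all operator norms are at most $\rho$. For $a\in F(\widetilde\Gamma_\rho)$ define
$$g_\rho(a)=\inf\{|\operatorname{grad}F(\widetilde W)|:\widetilde W\in\widetilde\Gamma_\rho,\ F(\widetilde W)=a\}.$$
On a nonconstant trajectory, $F$ decreases strictly, at rate $|\operatorname{grad}F|$ per unit length. By compression this rate is at least $g_\rho(F)$. The length of the segment is therefore at most $\int_{F(\widetilde\Gamma_\rho)}da/g_\rho(a)$, which does not involve $m$.

*Bounding the integral.* All these sets and functions are semialgebraic. By semialgebraic choice there are points $\gamma_{\rho,\epsilon}(a)\in\widetilde\Gamma_\rho$, jointly semialgebraic in $(\rho,\epsilon,a)$ for $\epsilon>0$, such that
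$$F(\gamma_{\rho,\epsilon}(a))=a,\qquad|\operatorname{grad}F(\gamma_{\rho,\epsilon}(a))|\le g_\rho(a)+\epsilon .$$
Each curve $\gamma_{\rho,\epsilon}$ is injective, and is $C^1$ outside finitely many points. Differentiating the first identity gives $|\gamma_{\rho,\epsilon}'(a)|\ge1/(g_\rho(a)+\epsilon)$.

The curves form one semialgebraic family. So almost every hyperplane meets any given curve in a number of points bounded independently of $\rho$ and $\epsilon$. The curves lie in a ball of radius $2\sqrt{dL}\,\rho$. By the Cauchy–Crofton formula, their lengths are at most $C_1\rho$. Thus $\int da/(g_\rho+\epsilon)\le C_1\rho$, and monotone convergence as $\epsilon\to0$ finishes the proof. ∎

### B.3 Proof of Lemma 4.4

Group the terms by layer:
$$\sum_l\langle D_l,Z_l\rangle=\langle W_L^\top W_L,Z_{L-1}\rangle-\langle W_1W_1^\top,Z_1\rangle+\sum_{l=2}^{L-1}\Big(\langle W_l^\top W_l,Z_{l-1}\rangle-\langle W_lW_l^\top,Z_l\rangle\Big).$$
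By (10), the first two terms total at most $\kappa^2(\|Z_{L-1}\|_*+\|Z_1\|_*)$.

Fix a middle layer, with singular value decomposition $W_l=\sum_j\sigma_ju_jv_j^\top$. Its term equals $\sum_j\sigma_j^2\zeta_j$, where
$$\zeta_j=v_j^\top Z_{l-1}v_j-u_j^\top Z_lu_j .$$
Put $a_j=X_{l-1}^\top v_j$ and $b_j=Y_l^\top u_j$. Then $X_l^\top u_j=\sigma_ja_j$ and $Y_{l-1}^\top v_j=\sigma_jb_j$, so
$$\zeta_j=a_j^\top(P_{l-1}-\sigma_j^2P_l)a_j+b_j^\top(Q_l-\sigma_j^2Q_{l-1})b_j .$$
By (10), $\zeta_j\le0$ whenever $\sigma_j\ge\kappa$. Therefore
$$\sum_j\sigma_j^2\zeta_j\le\kappa^2\sum_j|\zeta_j|\le\kappa^2\big(\|Z_{l-1}\|_*+\|Z_l\|_*\big).$$
The lemma follows with $C_2=2\kappa^2$. ∎

### B.4 Proof of Theorem 3.6

Fix $t_1<t_{\max}$. Let $\rho$ be the larger of $1$ and $\max_{t\le t_1}\max_l\|W_l(t)\|$. Each $Z_l$ has rank at most $2d$, so on $[0,t_1]$ Lemma 4.1 gives
$$\|Z_l\|_*\le\sqrt{2d}\,\|Z_l\|_F\le2\sqrt{2d}\,\rho\,|\dot W| .$$
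Since $\|D_l(0)\|\le\rho_0^2$, Lemmas 4.1 and 4.4 imply
$$\frac d{dt}\sum_l\|D_l-D_l(0)\|_F^2=4\sum_l\langle D_l-D_l(0),Z_l\rangle\le4(C_2+\rho_0^2)\sum_l\|Z_l\|_*\le C_3\rho\,|\dot W| .$$
Integrating and using Lemma 4.3, we get $\|D_l(t)\|\le\rho_0^2+\sqrt{C_1C_3}\,\rho$ on $[0,t_1]$.

Now $\|W_{l+1}\|^2\le\|W_l\|^2+\|D_l\|$ and $\|W_1\|\le\kappa$. Hence
$$\rho^2\le1+\kappa^2+L\rho_0^2+L\sqrt{C_1C_3}\,\rho .$$
This bounds $\rho$ independently of $m$ and $t_1$. Lemma 4.3 then bounds the total length, so $W_\infty$ exists and has zero loss.

If $W_\infty\in\Gamma$, the vector field is smooth near $W_\infty$. Then $t_{\max}=\infty$ and $W_\infty$ is an equilibrium, which is (C.1).

Otherwise Assumption 3.5 gives $M(W_\infty)=M^*$. The gradients $\nabla f_i$ are dependent at $W_\infty$, while the $A_i$ are independent. By (2) with $l=1$, some $\Lambda\ne0$ satisfies $Y_1\Lambda=0$. Thus $M^{*\top}\Lambda=X_1^\top Y_1\Lambda=0$, which gives (C.2). ∎

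## C Proof of Theorem 3.4

Here $c,C>0$ denote constants that may depend on the data and the architecture.

### C.1 A second singular interpolant

The kernel of $\mathcal A$ is a uniformly random line. We may take it to be spanned by a standard Gaussian matrix $\Delta$, which is almost surely invertible. Then no rank-one matrix lies in the kernel, so $B(T,S)\ge c\operatorname{tr}T\operatorname{tr}S$ by compactness.

Write $M^*=d\,ab^\top$ with unit vectors $a,b$. Then
$$\det(M^*+t\Delta)=t^{d-1}\det\Delta\cdot\big(t+d\,b^\top\Delta^{-1}a\big).$$
Almost surely $t^\circ=-d\,b^\top\Delta^{-1}a$ is a nonzero simple root. So $M^\circ=M^*+t^\circ\Delta$ is an interpolant of rank $d-1$. Simplicity of the root also shows that every interpolant $M$ near $M^\circ$ satisfies
$$\|M-M^\circ\|\le C|\det M|\le C'\sigma_d(M).\tag{11}$$

The relative error of $M^\circ$ is $|b^\top\Delta^{-1}a|\,\|\Delta\|_F$. The vector $\Delta^{-1}a$ has uniform direction, and its norm is distributed as $1/|\mathcal N(0,1)|$. The two factors are thus of order $d^{-1/2}$ and $d$ in probability. This proves part 1, once we construct $W^\circ$ with $M(W^\circ)=M^\circ$.

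### C.2 Its flattest factorization

Call a tuple $(S_l,T_l)_{l=1}^{L-1}$ *admissible* for $M$ if
$$\begin{pmatrix}S_l&M^\top\\M&T_l\end{pmatrix}\succeq0\qquad\text{for every }l .$$
Equivalently, $S_l=X_l^\top X_l$ and $T_l=Y_l^\top Y_l$ for some matrices with $Y_l^\top X_l=M$. Let $\varphi(M)$ be the infimum of (3) over admissible tuples.

By Lemma B.1, for $M$ near $M^\circ$ the infimum is attained and the minimizers are uniformly bounded. Adding $\|M-M^\circ\|I$ to each matrix of a minimizer for $M$ makes it admissible for $M^\circ$. Hence
$$\varphi(M^\circ)\le\varphi(M)+C\|M-M^\circ\|.\tag{12}$$

Take a minimizer for $M^\circ$, factored so that each $[X_l\ Y_l]$ has full row rank. The change $(X_l,Y_l)\mapsto(EX_l,E^{-\top}Y_l)$ preserves admissibility. Differentiating at $E=I$ gives $X_lP_lX_l^\top=Y_lQ_lY_l^\top$. So $X_l$ and $Y_l$ have the same range, and both have full row rank. They therefore have $d-1$ rows, and $\ker X_l=\ker M^\circ$.

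Set $W_1^\circ=X_1$, $W_L^\circ=Y_{L-1}^\top$, and $W_l^\circ=X_lX_{l-1}^+$ for the middle layers. Since the kernels agree, the forward products are the $X_l$. Since each $X_l$ is surjective and $Y_l^\top X_l=M^\circ$, the backward products are the $Y_l$. Pad every hidden layer with zeros to width $m$. Then $M(W^\circ)=M^\circ$ and $F(W^\circ)=\varphi(M^\circ)$. By Lemma E.1, $W^\circ\in\Gamma$ almost surely.

### C.3 Local minimality

Let $W$ have zero loss and satisfy $|W-W^\circ|\le\epsilon$, with $\epsilon$ small. From now on $M,X_l,Y_l$ refer to $W$. Let $u,v$ be the left and right singular vectors for $\sigma_d(M)$. Up to sign they are within $C\epsilon$ of the null vectors of $M^\circ$. Put
$$p_l=X_lv,\qquad q_l=Y_lu,\qquad e=|p_1|^2+|q_{L-1}|^2 .$$

Since $Y_1^\top p_1=\sigma_d(M)u$, the vector $p_1$ is orthogonal to the range of $Y_1(I-uu^\top)$. This matrix is within $C\epsilon$ of $Y_1(W^\circ)$, whose range is the span of the first $d-1$ coordinates. So those coordinates of $p_1$ have norm at most $C\epsilon|p_1|$. The middle layer $W_2^\circ$ vanishes on the remaining coordinates. This gives the first of the following bounds, and the second is symmetric:
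$$|p_{L-1}|\le C\epsilon|p_1|,\qquad|q_1|\le C\epsilon|q_{L-1}|,\qquad\sigma_d(M)=\langle q_{L-1},p_{L-1}\rangle\le C\epsilon e.\tag{13}$$

Let $\Pi$ be the projection onto the orthogonal complement of the range of $Y_1(I-uu^\top)$. Replace $(X_1,Y_1)$ by $((I-\Pi/2)X_1,(I+\Pi)Y_1)$. This preserves $Y_1^\top X_1$ and has two effects.

- $S_1$ decreases by $\frac34X_1^\top\Pi X_1$, whose trace is at least $\frac34|p_1|^2$.
- $T_1$ increases by $3Y_1^\top\Pi Y_1$, whose trace is $3|\Pi q_1|^2\le C\epsilon^2e$.

Make the symmetric change at the hidden layer $L-1\ne1$. It decreases $T_{L-1}$ by a positive semidefinite matrix of trace at least $\frac34|q_{L-1}|^2$, and increases $S_{L-1}$ by one of trace at most $C\epsilon^2e$.

All traces remain between positive constants, and $B(T,S)$ is comparable to $\operatorname{tr}T\operatorname{tr}S$. The new tuple is admissible for $M$, so $\varphi(M)\le F(W)-ce+C\epsilon^2e$. Combining this with (11), (12) and (13),
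$$F(W^\circ)=\varphi(M^\circ)\le F(W)-(c-C\epsilon)e\le F(W).$$
Thus $W^\circ$ is a local minimizer.

A local minimizer of an analytic function is a Lyapunov stable equilibrium of its gradient flow [Absil and Kurdyka, 2006]. Since $\Phi$ is continuous and $\Phi(W^\circ)=W^\circ$, the flow from $\Phi(W[0])$ stays within $\epsilon/2$ of $W^\circ$ forever, for all $W[0]$ near $W^\circ$. Fact A.1 gives part 2. ∎

## D Convergence to the Manifold of Zero Loss

**Lemma D.1 (Initial phase).** *There are $\alpha_0\ge1$ and $C$, depending only on $L$, $\beta$ and the data, such that for each $\alpha\ge\alpha_0$ the following hold with probability tending to one as $m\to\infty$.*

1. *The outer layers of $W[0]$ have operator norm at most $2\alpha$, and the middle layers at most $3\beta$.*
2. *$W[0]\in\mathcal U$ and $|\Phi(W[0])-W[0]|\le1/\alpha$.*
3. *$M(\Phi(W[0]))$ is within $C/\alpha$ of the minimum Frobenius norm interpolant.*

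*Proof.* Part 1 is the standard bound on the norm of a Gaussian matrix. Given $X_{l-1}$, the rows of $X_l$ are independent Gaussian vectors, and the same holds for $Y_l$ given $Y_{l+1}$. By the law of large numbers, at initialization,
$$S_l\to\alpha^2\beta^{2(l-1)}I,\qquad T_l\to\alpha^2\beta^{2(L-1-l)}I\qquad(1\le l\le L-1)$$
in probability. The rows of $M(W[0])$ have conditional covariance $\alpha^2S_{L-1}/m$, so $M(W[0])\to0$. We may assume that all these errors are at most $1/\alpha$ in Frobenius norm.

Let $w=\mathcal A(M-M^*)$ be the residual. By (2), the gradient flow of $\mathcal L$ satisfies
$$\dot M=-\mathcal K(\mathcal A^*w),\qquad|\nabla\mathcal L|^2=\langle\mathcal A^*w,\mathcal K(\mathcal A^*w)\rangle,\qquad\mathcal K(\Lambda)=\sum_{l=1}^LT_l\Lambda S_{l-1}.$$
In the ball of radius $1/\alpha$ around $W[0]$, the matrices $X_l,Y_l$ with $1\le l\le L-1$ change by $O(1)$. So $S_l$ and $T_l$ change by $O(\alpha)$. The two outer terms of $\mathcal K$ are $O(\alpha^2)$. Throughout the ball, therefore,
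$$\mathcal K=\omega(\mathrm{Id}+\mathcal E),\qquad\omega=(L-2)\alpha^4\beta^{2(L-3)},\qquad\|\mathcal E\|=O(1/\alpha).$$

Let $\mu=\lambda_{\min}(\mathcal A\mathcal A^*)>0$. For large $\alpha$, the $\nabla f_i$ are independent in the ball and $|\nabla\mathcal L|^2\ge\frac12\omega\mu|w|^2$. While the flow stays in the ball,
$$\frac{d|w|}{dt}=-\frac{|\nabla\mathcal L|^2}{|w|}\le-\sqrt{\omega\mu/2}\,|\nabla\mathcal L|\le-\tfrac12\omega\mu|w| .$$
Its length is thus at most $|w(0)|\sqrt{2/(\omega\mu)}=O(\alpha^{-2})$. For large $\alpha$ it never leaves the ball, and it converges to a point of $\Gamma$. This proves part 2.

Finally, $\mathcal A^*w$ is orthogonal to $\ker\mathcal A$. So the component of $M$ in $\ker\mathcal A$ changes by at most
$$\omega\,\sup\|\mathcal E\|\,\|\mathcal A\|\int_0^\infty|w|\,dt=O(1/\alpha).$$
It starts with norm at most $1/\alpha$. The minimum Frobenius norm interpolant is the one whose component in $\ker\mathcal A$ vanishes, so part 3 follows. ∎

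## E Other Proofs

**Lemma E.1 (General position is generic).** *For fixed $M^*$, Assumption 3.5 holds for Lebesgue-almost every $(A_1,\dots,A_n)$.*

*Proof.* Fix the width. On the open set where $M(W)\ne M^*$, the map
$$(W,A_1,\dots,A_n)\mapsto\big(\langle A_i,M(W)-M^*\rangle\big)_{i=1}^n$$
is a submersion, because its derivative in the $A_i$ is already surjective. By the parametric transversality theorem, for almost every $(A_i)$, zero is a regular value of the map in $W$ alone. A countable union over the widths finishes the proof. ∎

*Proof of Lemma 4.2.* For part 1, split the singular value decomposition of $\Delta$ into consecutive blocks $\Delta_1,\Delta_2,\dots$ of $k$ terms, in decreasing order. Then $\|\Delta_{j+1}\|_F\le\|\Delta_j\|_*/\sqrt k$, so $\sum_{j\ge2}\|\Delta_j\|_F\le\|\Delta\|_*/\sqrt k$. Since $\mathcal A(\Delta_1)=-\sum_{j\ge2}\mathcal A(\Delta_j)$, Assumption 3.1 gives $\|\Delta_1\|_F\le\sqrt3\,\|\Delta\|_*/\sqrt k$. The blocks are orthogonal, so $\|\Delta\|_F^2\le4\|\Delta\|_*^2/k$.

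For part 2, let $N_r$ be a best rank-$r$ approximation of $N$. Mirsky's inequality for the nuclear norm gives
$$\|N_r+\Delta\|_*\ge\sum_j|\sigma_j(N_r)-\sigma_j(\Delta)|\ge\|N_r\|_*+\|\Delta\|_*-2\sum_{j\le r}\sigma_j(\Delta).$$
The last sum is at most $\sqrt r\|\Delta\|_F$. Replacing $N_r$ by $N$ on both sides costs at most $2\|N-N_r\|_*$. ∎
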